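# Which Fisher Markets with Limits Admit Convex Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Jain, Mai, Vazirani and Yazdanbod found convex programs for linear Fisher markets in which sellers limit their earnings (model $\mathcal M_1$) or buyers limit their utility (model $\mathcal M_2$). They asked how far these results extend. We give the following answers.

- We prove a dichotomy for $\mathcal M_1$ with homogeneous utilities. Call a utility function *elastic* if the logarithm of its price index is concave in the logarithms of the prices. Markets with elastic utilities have a convex program and a polynomial-time algorithm. Any one piecewise smooth utility function that is not elastic, used alongside linear utilities, makes equilibrium computation CLS-hard.
- CES utilities with $0\le\rho\le1$ are elastic. For every $\rho<0$, and for Leontief utilities, it is NP-hard to decide whether $\mathcal M_1$ has an equilibrium.
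- With both kinds of limits, existence of equilibrium is NP-complete for linear utilities, even if only one buyer has a utility limit.
- Under weak gross substitutability, the Arrow–Hurwicz theorem extends to $\mathcal M_2$ for continuous demands. It fails for $\mathcal M_1$.

## 1 Introduction

A Fisher market has a convex program whenever the utility functions are concave and homogeneous of degree one. This theorem of Eisenberg [10] covers linear, Leontief and nested CES utilities, and it makes no distinction between substitutes and complements. For linear utilities there is a second program, due to Shmyrev [19].

Devanur, Jain, Mai, Vazirani and Yazdanbod [8] (see also [6]) showed that the duals of the two programs are one function, written once in prices and once in logarithms of prices. They extended the first program to utility limits and the second to earning limits. Markets with earning limits are also the relaxation behind the constant-factor approximation of Nash social welfare by Cole and Gkatzelis [7].

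The paper [8] closes with three questions. Is there a convex program for markets with both kinds of limits? Is there one for earning limits with Leontief or CES utilities? Does their extension of the Arrow–Hurwicz theorem [1] hold for all weak gross substitutes (WGS) utilities? We answer all three.

The second question is a case of a larger one: what replaces Eisenberg's theorem when sellers limit their earnings? Our main result, Theorem 1, says that the change of variables in [8] decides the matter. Write the dual of Eisenberg's program in logarithms of prices. If each buyer's term is still convex, the market has a convex program. If the term of even one utility function is not convex, then copies of that function, together with linear buyers, can simulate any quadratic program over a box. Equilibria are then CLS-hard to compute. They can also form a disconnected set, so no continuous change of variables makes that set convex.

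The boundary is not gross substitutability. Every homogeneous WGS utility is on the tractable side, but so is $\sqrt{x_1x_2}+x_3$, whose first two goods are complements. Markets with only Leontief buyers, or only CES buyers with $\rho<0$, are already NP-hard (Theorem 11), although Eisenberg's program solves them once the earning limits are removed.

Bei, Garg, Hoefer and Mehlhorn [2] gave combinatorial algorithms for linear markets with one kind of limit. Garg, Husić and Végh [14] gave an auction algorithm for earning limits and WGS demands, with running time polynomial in $1/\varepsilon$. Our algorithm for elastic utilities is polynomial in $\log(1/\varepsilon)$.

For both kinds of limits, Garg, Hoefer and Mehlhorn [13] showed that the equilibria need not form a convex set. Under a sufficient condition for existence, called money clearing, they gave an FPTAS and placed the exact problem in PPAD ∩ PLS. Their example leaves room for a program in other variables, or for one that selects a single equilibrium. Theorem 13 excludes every such program that can be solved in polynomial time, unless P = NP.

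Several ingredients come from earlier work. For CES utilities without limits, our objective function appears in Cheung, Cole and Tao [4]. A hardness theorem for an arbitrary family of utilities, with linear buyers regulating the prices, was proved for exchange markets by Chen, Paparas and Yannakakis [3]. Existence is known to be NP-hard for Leontief exchange markets [5]. We reduce from the quadratic programming problem of Fearnley, Goldberg, Hollender and Savani [12], which is complete for CLS = PPAD ∩ PLS [11]. Markets of chores were recently shown to be complete for the same class [16, 17]. Section 7 uses the network of Zadeh [20], and the idea of encoding subset sums in two perturbed copies of it is due to Disser and Skutella [9].

## 2 Models

There is a set $A$ of $n$ divisible goods, each in unit supply and each with its own seller. There is a set $B$ of buyers. Buyer $i$ has money $m_i>0$ and a utility function $u_i$, and $M=\sum_i m_i$.

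We call $u:\mathbb R_+^n\to\mathbb R_+$ *homogeneous* if it is continuous, concave, nondecreasing, not identically zero, and satisfies $u(tx)=t\,u(x)$ for $t\ge0$. Its *price index* is the cost of one unit of utility. We also use its logarithmic form:

$$\beta(p)=\inf\{p\cdot x: u(x)\ge1\},\qquad \psi(y)=\log\beta(e^{y_1},\dots,e^{y_n}).$$

The function $\beta$ is concave. The function $\psi$ is nondecreasing and satisfies $\psi(y+t\mathbf 1)=\psi(y)+t$. At positive prices, an optimal bundle of buyer $i$ costs $m_i$ and gives utility $m_i/\beta_i(p)$.

**Definition.** A homogeneous utility function is *elastic* if $\psi$ is concave.

A CES utility is $\big(\sum_j(x_j/a_j)^\rho\big)^{1/\rho}$, where the sum is over a subset of the goods and $a_j>0$. The values $\rho=1,0,-\infty$ stand for linear, Cobb–Douglas and Leontief utilities. For $\rho\notin\{0,1\}$,

$$\beta(p)=\Big(\sum_j(a_jp_j)^r\Big)^{1/r},\qquad r=\frac{\rho}{\rho-1},\tag{1}$$

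with $r=1$ in the Leontief case. The buyer divides her money in proportion to the numbers $(a_jp_j)^r$.

In model $\mathcal M_1$, seller $j$ has an earning limit $c_j\in(0,\infty]$ and offers the amount $\sigma_j(p_j)=\min(1,c_j/p_j)$. An *equilibrium* consists of prices $p\ge0$ and optimal bundles $x_i$ such that $\sum_i x_{ij}\le\sigma_j(p_j)$, with equality when $p_j>0$. An *$\varepsilon$-equilibrium* consists of prices $p>0$ and bundles such that, for all $i$ and $j$,

$$p\cdot x_i\le m_i,\qquad u_i(x_i)\ge(1-\varepsilon)\frac{m_i}{\beta_i(p)},\qquad 0\le\min(p_j,c_j)-\sum_i p_jx_{ij}\le\varepsilon .$$

In model $\mathcal M_2$ the sellers have no limits and buyer $i$ has a utility limit $d_i\in(0,\infty]$. Among the affordable bundles that maximize $\min(u_i(x),d_i)$, she chooses a cheapest one. Model $\mathcal M_{12}$ has both kinds of limits.

A family $\mathcal F$ of finitely described homogeneous utility functions is *admissible* if the following hold.

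1. It contains the linear functions. It is closed under renaming goods, adding unused goods, and rescaling goods by positive rational factors.
2. At positive rational points, $\log u$ and $\log\beta$ can be computed to any requested number of bits in polynomial time.
3. Each price index is three times continuously differentiable outside a closed set of measure zero.

For example, the third condition holds for all piecewise linear and all nested CES utilities.

The problem $\mathrm{EQ}(\mathcal F)$ takes as input a market of type $\mathcal M_1$ with utilities from $\mathcal F$, and numbers $\varepsilon>0$ and $P\ge1$ in binary. The market is promised to have an equilibrium with all prices at most $P$. The task is to find an $\varepsilon$-equilibrium.

**Theorem 1 (Dichotomy).** *Let $\mathcal F$ be admissible.*

*(a) If every member of $\mathcal F$ is elastic, then the equilibria of every market over $\mathcal F$ are captured by a pair of dual convex programs, and $\mathrm{EQ}(\mathcal F)$ can be solved in polynomial time.*

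*(b) Otherwise $\mathrm{EQ}(\mathcal F)$ is CLS-hard, and some market over $\mathcal F$ has a disconnected set of equilibrium prices. Linear utilities and copies of any one inelastic member of $\mathcal F$ suffice for both conclusions.*

Part (a) is proved in Section 4 and part (b) in Section 5.

## 3 Prices on a logarithmic scale

### 3.1 Spending shares

The *share vector* of a bundle $x$ at prices $p=e^y$ is given by $s_j=p_jx_j/(p\cdot x)$. Let $S(y)$ be the set of share vectors of optimal bundles. It is compact and convex. A buyer *wants* good $j$ if $s_j>0$ for some $y$ and some $s\in S(y)$. We assume that every good is wanted by some buyer.

**Lemma 2.** *Let $u$ be homogeneous and let $p=e^y$.*

*(a) If $u$ is elastic, then $S(y)$ is the superdifferential $\partial\psi(y)$.*

*(b) Suppose $\beta(p)u(x)\ge(1-\varepsilon)\,p\cdot x>0$, where $0\le\varepsilon\le\frac12$, and let $s$ be the share vector of $x$. Then for all $h$,*

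$$\psi(y+h)\le\psi(y)+s\cdot h+\tfrac12\|h\|_\infty^2+2\varepsilon.\tag{2}$$

*(c) If, in addition, $\psi$ has second derivatives bounded by a constant within distance $\sqrt\varepsilon$ of $y$, then $\|s-\nabla\psi(y)\|_\infty=O(\sqrt\varepsilon)$.*

*Proof.* (a) The supergradients of $\beta$ at $p$ are the cheapest bundles of utility one (Shephard's lemma). By the chain rule, the directional derivative of $\psi$ is $\psi'(y;h)=\min_{s\in S(y)}s\cdot h$. For a concave function this identifies $S(y)$ as the superdifferential.

(b) We have $\beta(e^{y+h})\,u(x)\le\sum_j e^{h_j}p_jx_j$. Hence

$$\psi(y+h)-\psi(y)\le\log\sum_j s_je^{h_j}-\log(1-\varepsilon).$$

Hoeffding's lemma bounds the first term by $s\cdot h+\frac12\|h\|_\infty^2$.

(c) Put $h=\pm\sqrt\varepsilon\,e_j$ in (2) and expand the left side. ∎

### 3.2 Elastic utilities

**Lemma 3.** *The following utility functions are elastic.*

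*(a) CES functions with $0\le\rho\le1$.*

*(b) Homogeneous functions with a demand function in which the demand for each good is nondecreasing in the other prices.*

*(c) Nested functions $\max\{u_0(u_1(x^1),\dots,u_k(x^k)):\sum_l x^l=x\}$, where $u_0,\dots,u_k$ are elastic.*

*Proof.* (a) The function $\psi$ is affine for $\rho=0$ and is a minimum of affine functions for $\rho=1$. In between we have $r<0$, so by (1) it is a negative multiple of a log-sum-exp function.

(b) Almost everywhere, $\partial_j\psi$ is the share of good $j$, which is nondecreasing in the other coordinates. Convolve $\psi$ with a smooth probability kernel. The Hessian $H$ of the result has nonnegative entries off the diagonal and satisfies $H\mathbf 1=0$. Therefore

$$h^\top Hh=-\sum_{a<b}H_{ab}(h_a-h_b)^2\le0.\tag{3}$$

So $\psi$ is a limit of concave functions.

(c) Here $\psi=\psi_0(\psi_1,\dots,\psi_k)$, and $\psi_0$ is concave and nondecreasing. ∎

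By (c), $\sqrt{x_1x_2}+x_3$ is elastic. It is not WGS, since raising $p_1$ can drive the demand for good 2 to zero. By (1), a CES function with $\rho<0$ on two or more goods is not elastic.

### 3.3 The potential

For a market with arbitrary homogeneous utilities, define

$$\Phi(y)=\sum_j E_j(y_j)-\sum_i m_i\psi_i(y),\qquad E_j(t)=\int_{-\infty}^t\min(e^\tau,c_j)\,d\tau .$$

Given prices $p>0$, put $\sigma_j=\sigma_j(p_j)$. Eisenberg's program for these supplies is

$$\max\sum_i m_i\log u_i(x_i)\quad\text{s.t.}\quad\sum_i x_{ij}\le\sigma_j\ \ \forall j,\qquad x\ge0.\tag{EG}$$

**Lemma 4.** *Suppose $\Phi(\log p)\le\inf\Phi+\gamma$, and let $x$ be feasible for (EG) and within $\gamma$ of optimal. Put $t_i=p\cdot x_i/m_i$. Then*

$$\sum_j p_j\Big(\sigma_j-\sum_i x_{ij}\Big)+\sum_i m_i(t_i-1-\log t_i)+\sum_i m_i\log\frac{p\cdot x_i}{\beta_i(p)u_i(x_i)}\le2\gamma,\tag{4}$$

*and every summand is nonnegative. In particular, every minimizer of $\Phi$ gives equilibrium prices.*

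*Proof.* Let $D(p')=\sigma\cdot p'-\sum_i m_i\log\beta_i(p')$ and $\kappa=\sum_i(m_i\log m_i-m_i)$. By Lagrangian duality, the optimum of (EG) is $\inf_{p'>0}D(p')+\kappa$.

The function $E_j(\log p_j)$ is concave in $p_j$, since its derivative is $\sigma_j(p_j)$. Hence $\Phi(\log p')-\Phi(\log p)\le D(p')-D(p)$ for all $p'>0$. It follows that $D(p)\le\inf D+\gamma$.

The left side of (4) simplifies to $D(p)+\kappa-\sum_i m_i\log u_i(x_i)$, so it is at most $2\gamma$. For $\gamma=0$ all summands vanish, and these are the equilibrium conditions. ∎

Call a set $J$ of goods *essential* for buyer $i$ if $u_i$ vanishes on all bundles that avoid $J$. Let $m(J)$ be the total money of the buyers for whom $J$ is essential. The following condition generalizes the strict form of money clearing.

**Lemma 5.** *Suppose that every good is wanted by some buyer with an elastic utility, and that*

$$\sum_{j\in J}c_j>m(J)\quad\text{for every nonempty }J\subseteq A.\tag{5}$$

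*Then the market has an equilibrium.*

*Proof.* By Lemma 4, it suffices to show that the sublevel sets of $\Phi$ are bounded. Put $\bar c_j=\min(c_j,M+1)$. Condition (5) still holds for $\bar c$, with some slack $\gamma>0$. Also $E_j(y_j)\ge\bar c_jy_j^+-\text{const}$.

Let $J_t=\{j:y_j>t\}$, and let $t_i$ be the least $t\ge0$ for which $J_t$ is not essential for $i$. One unit of each good outside $J_{t_i}$ gives her positive utility and costs at most $ne^{t_i}$. So $\psi_i(y)\le t_i+\text{const}$, and

$$\Phi(y)+\text{const}\ \ge\ \int_0^\infty\Big(\sum_{j\in J_t}\bar c_j-m(J_t)\Big)dt\ \ge\ \gamma\max_j y_j^+ .$$

Thus $y$, and with it every $\psi_i(y)$, is bounded above on a sublevel set. Since $E_j\ge0$, every $\psi_i(y)$ is then bounded below as well. For each good $j$, some elastic buyer satisfies $\psi_i(y)\le s\cdot y+\text{const}$ with $s\ge0$ and $s_j>0$. This bounds $y_j$ from below. ∎

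## 4 Convex programs for elastic utilities

Suppose that all utilities are elastic, so that $\Phi$ is convex. Let $V_i(s)=\inf_y\{s\cdot y-\psi_i(y)\}$ be the concave conjugate of $\psi_i$. In the following program, $b_{ij}$ is the money that buyer $i$ spends on good $j$, and $q_j$ is what seller $j$ earns.

$$\begin{aligned}\max\ &\sum_i m_iV_i(b_i/m_i)-\sum_j(q_j\log q_j-q_j)\\ \text{s.t. }&\sum_i b_{ij}=q_j\le c_j\ \ \forall j,\qquad\sum_j b_{ij}=m_i\ \ \forall i,\qquad b\ge0.\end{aligned}\tag{CP}$$

For a CES utility with $0<\rho\le1$, and $s$ supported on the goods that appear in it,

$$V(s)=-\sum_j s_j\log a_j-\frac{1-\rho}{\rho}\sum_j s_j\log s_j .$$

For $\rho=1$, program (CP) is the program of [8].

**Lemma 6.** *The equilibrium prices are exactly the vectors $e^y$ for which $y$ minimizes $\Phi$. If an equilibrium exists, then prices $e^y$ and spending $b$ form an equilibrium if and only if $y$ minimizes $\Phi$ and $b$ is optimal for (CP). The earnings $q$ are the same in all equilibria.*

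*Proof.* A buyer who wants good $j$ has $\beta_i(p)\le\text{const}\cdot\prod_l p_l^{s_l}$ with $s_j>0$. She has no optimal bundle when $p_j=0$. So equilibrium prices are positive.

By Lemma 2(a), $0\in\partial\Phi(y)$ means that there are $s_i\in S_i(y)$ with $\sum_i m_is_{ij}=\min(e^{y_j},c_j)$ for all $j$. This is the definition of equilibrium.

The conjugate of $E_j$ is $q\log q-q$ on $[0,c_j]$. For every $y$ and every feasible $(b,q)$, Fenchel's inequality [18] gives

$$E_j(y_j)\ge q_jy_j-(q_j\log q_j-q_j),\qquad -m_i\psi_i(y)\ge m_iV_i(b_i/m_i)-b_i\cdot y .$$

Summing shows that $\Phi(y)$ is at least the objective of (CP). Equality holds exactly when $q_j=\min(e^{y_j},c_j)$ and $b_i/m_i\in S_i(y)$, that is, at an equilibrium. So if one equilibrium exists, the two optima are equal, and the equilibria are the optimal pairs. The objective is concave, and strictly concave in $q$, which gives the last claim. ∎

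*Proof of Theorem 1(a).* Only the algorithm remains. Let $\eta>0$ be small. Raising all prices of the promised equilibrium to at least $\eta$ increases $\Phi$ by at most $n\eta$. On the box $[\log\eta,\log P]^n$, the function $\Phi$ is convex and Lipschitz, and it can be evaluated in polynomial time. The ellipsoid method [15, Section 4.3] therefore finds rational prices $p$ with $\Phi(\log p)\le\min\Phi+(n+1)\eta$.

Next add the constraints $x_{ij}\ge\eta\sigma_j/|B|$ to (EG). They lower the optimum by at most $M\log\frac1{1-\eta}$. They also make the objective Lipschitz, with a constant of polynomial bit length. Solve this program to accuracy $\eta$.

Lemma 4 now applies with $\gamma=O((n+M)\eta)$. It bounds the value of unsold offers by $2\gamma$ and each buyer's relative loss of utility per unit of money by $2\gamma/m_i$. It also gives $|t_i-1|=O(\sqrt{\gamma/m_i})$. Dividing each $x_i$ by $\max(1,t_i)$ yields an $\varepsilon$-equilibrium, for some $\eta$ of polynomial bit length. ∎

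For CES utilities with a fixed $\rho\in(0,1]$, condition (5) supplies the bound $P$. Let $L$ be the input length, so that the slack in (5) is at least $2^{-\mathrm{poly}(L)}$. Take an equilibrium price $\pi>M$, and let $J$ be the set of goods priced at least $\pi$. All sellers in $J$ are at their limits. So buyers who also want a good outside $J$ spend at least the slack inside $J$. By (1), or by linearity if $\rho=1$, some good outside $J$ has price at least $\pi\,2^{-\mathrm{poly}(L)}$. Repeating this at most $n$ times gives $\log P=\mathrm{poly}(L)$.

## 5 Hardness for all other homogeneous utilities

Let $f$ be a differentiable function on a box $\prod_v[\underline z_v,\overline z_v]$. A point $z$ of the box is an *$\varepsilon$-KKT point* if, for every $v$,

$$z_v>\underline z_v\ \Rightarrow\ \partial_vf(z)\le\varepsilon,\qquad z_v<\overline z_v\ \Rightarrow\ \partial_vf(z)\ge-\varepsilon .$$

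We use the following theorem of [12]. *Given a rational quadratic polynomial on $[0,1]^N$, and $\varepsilon>0$ in binary, it is CLS-complete to find an $\varepsilon$-KKT point.*

Fix an inelastic $u\in\mathcal F$ on $k$ goods. Quantities that depend only on $u$ count as constants.

### 5.1 Quadratic programs built from one matrix

**Lemma 7.** *After a rational rescaling of the goods, $\psi$ is three times continuously differentiable near $0$, and $H=\nabla^2\psi(0)$ has a positive eigenvalue and a negative off-diagonal entry.*

*Proof.* By (2) with $\varepsilon=0$, the function $\psi(y)-\frac12\|y\|_2^2$ has a supergradient at every point. So it is concave.

Suppose that $\nabla^2\psi$ is negative semidefinite everywhere outside the exceptional null set. Fix a unit vector $h$. Almost every line in direction $h$ meets the exceptional set in a set of measure zero. On such a line put $g(t)=\psi(y+th)$. The function $g'(t)-t$ is nonincreasing, so Lebesgue's inequality for monotone functions gives $g'(t_2)-g'(t_1)\le\int_{t_1}^{t_2}g''\le0$. Thus $\psi$ is concave on almost every line in direction $h$, and by continuity on all of them. This contradicts the choice of $u$.

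So the Hessian has a positive eigenvalue at some smooth point, and by continuity at one with rational prices $p^0$. Replacing $u$ by $u(x_1/p_1^0,\dots,x_k/p_k^0)$ moves this point to $y=0$. Since $H\mathbf 1=0$, the identity in (3) shows that $H$ has a negative off-diagonal entry. ∎

Number the goods so that $H_{12}<0$, and let $s^0=\nabla\psi(0)$. Finite differences give any requested number of bits of $s^0$ and $H$ in polynomial time.

An *$H$-program* is a quadratic program over a box, with all sides of length at least $\frac12$, whose objective has the form

$$g(z)=\sum_v\Big(\tfrac12\lambda_vz_v^2+\ell_vz_v\Big)-\tfrac12\sum_{i\in I}w_i\,z[i]^\top H\,z[i].\tag{6}$$

Here $\lambda_v>0$, $w_i>0$ and $\ell_v$ are rational. Each $z[i]$ is a list of $k$ entries. Every entry is a variable or the constant $0$, and no variable occurs twice in a list.

We will add auxiliary variables by means of the next lemma.

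**Lemma 8.** *Let $g(z,z')=f(z)+\frac12(z'-Lz)^\top C(z'-Lz)$ on a box $Z\times Z'$, where $Z'\subseteq\mathbb R^{N'}$, $LZ\subseteq Z'$ and $C\succeq\mu I$ with $\mu>0$. If $(z,z')$ is an $\varepsilon$-KKT point of $g$, then $z$ is an $\varepsilon\big(1+\sqrt{N'}\,\|L^\top C\|/\mu\big)$-KKT point of $f$.*

*Proof.* Put $h=z'-Lz$. Since $Lz\in Z'$, the conditions on the coordinates of $z'$ give $h\cdot\nabla_{z'}g\le\varepsilon\|h\|_1$. The left side is $h^\top Ch\ge\mu\|h\|_2^2$, so $\|h\|_2\le\varepsilon\sqrt{N'}/\mu$. Finally, $\nabla_zg-\nabla f=-L^\top Ch$. ∎

**Lemma 9.** *Finding an $\varepsilon$-KKT point of an $H$-program is CLS-hard.*

*Proof.* Let $f$ be a quadratic polynomial on $[0,1]^N$. We transform it in three steps.

*Making the cross terms positive.* Add a variable $z_0\in[-N,0]$ and the term $\frac R2(z_0+z_1+\dots+z_N)^2$, where $R$ exceeds the absolute value of every coefficient of $f$. Every product of two distinct variables now has a positive coefficient. Lemma 8 applies to this step.

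*Producing the cross terms.* For the list $z[i]=(z_a,z_b,0,\dots,0)$,

$$-\tfrac12w_i\,z[i]^\top H\,z[i]=w_i|H_{12}|\,z_az_b-\tfrac12w_i(H_{11}z_a^2+H_{22}z_b^2).$$

One such term for each pair $\{a,b\}$ accounts for all cross terms. What remains is a separable function $\sum_a(\frac12\kappa_az_a^2+\ell_az_a)$, in which $\kappa_a$ may have either sign.

*Producing negative squares.* Let $J$ be a minimal index set such that the principal submatrix $H_{JJ}$ has a positive eigenvalue. Fix $\nu>0$ below this eigenvalue, and put $G=\nu I-H_{JJ}$. Delete one index of $J$ from $G$, and call the remaining block $C$. By minimality, $C\succeq\nu I$. Since $G$ is not positive semidefinite, the Schur complement of $C$ is a negative number $-\theta$. So for some constant vector $L$,

$$\tfrac12(z_a,z')^\top G\,(z_a,z')=-\tfrac\theta2z_a^2+\tfrac12(z'-Lz_a)^\top C(z'-Lz_a).\tag{7}$$

If $|J|=1$, the last term is absent. The left side of (7) has the form (6), with zeros in the positions outside $J$.

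For each $a$, introduce fresh variables $z'$ in a box that contains all values of $Lz_a$. Choose a rational $w\ge1+|\kappa_a|/\theta$. Replace $\frac12\kappa_az_a^2$ by $\frac12(\kappa_a+w\theta)z_a^2$ plus $w$ times the left side of (7). The objective now has the form (6), and Lemma 8 applies again, to all the new variables at once.

Each use of Lemma 8 changes the tolerance by a factor of polynomial bit length. Rounding the coefficients to polynomially many bits changes the gradient by as little as we need. ∎

### 5.2 The market

Take an $H$-program and a tolerance $\varepsilon_1$. Let $K\ge2$ be an integer upper bound on the number of variables, on $\sum_i w_i$, on $1/\varepsilon_1$, and on all of $\lambda_v$, $1/\lambda_v$, $|\ell_v|$, $|\underline z_v|$ and $|\overline z_v|$. Put

$$\delta=K^{-c},\qquad\Omega=\delta^{-2},\qquad\varepsilon=\delta^4,\qquad W=10K,$$

where $c$ is a sufficiently large constant. The notation $O^*(\cdot)$ hides a factor that is polynomial in $K$ and independent of $c$.

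There are $k$ *anchor* goods $o_1,\dots,o_k$. For each variable $v$ there is a *main* good $v$ and a *side* good $v'$. The buyers are as follows.

- Each anchor has a buyer with money $\Omega$ who wants only that good.
- Each $v$ has a *side buyer* with money $2\lambda_v$ and utility $x_v+(\lambda_v/\Omega)\,x_{v'}$.
- Each $v$ has two *wall buyers*, one for each threshold $\zeta\in\{\underline z_v,\overline z_v\}$. A wall buyer has money $W$ and utility $(1+\delta\zeta)\,x_v+x_{o_1}$.
- Each $i\in I$ is a buyer with money $w_i$ and utility $u$. The $a$-th argument of $u$ is the main good named in position $a$ of $z[i]$, or the anchor $o_a$ if that position holds $0$.

Only the main goods have earning limits. These are rational numbers

$$c_v=W+\lambda_v+\delta\ell_v+\sum_{(i,a)}w_is^0_a+O(\delta^2),\tag{8}$$

where the sum is over the pairs $(i,a)$ such that position $a$ of $z[i]$ holds $z_v$. Note that $W-1\le c_v\le W+2K+1$.

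**Lemma 10.** *This market has an equilibrium with all prices at most $2\Omega$. In any $\varepsilon$-equilibrium, write the prices of the main goods as $p_v=\Omega(1+\delta z_v)$. Then $z$ can be rounded, by $O^*(\delta)$ in each coordinate, to an $\varepsilon_1$-KKT point of the $H$-program.*

*Proof.* Every good is wanted by a linear buyer. A set of main goods is not essential for any linear buyer, and $c_v>\sum_i w_i$. So (5) holds, and Lemma 5 gives an equilibrium. The price bound will follow from the estimates below.

Now consider an $\varepsilon$-equilibrium. A buyer with money $m$ spends at least $(1-\varepsilon)m$ on goods that appear in her utility function. So the total money left unspent or spent elsewhere is $O^*(\delta^2)$. Moreover, a linear buyer spends at most $\varepsilon m/\delta^2=\delta^2m$ on goods whose utility per unit of money is at most $1-\delta^2$ times her best.

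*Anchors.* Each anchor has price $\Omega+O^*(1)=\Omega(1+O^*(\delta^2))$.

*Wall buyers.* It follows that there is a $\tau=O^*(\delta)$ with the following property. The wall buyer with threshold $\zeta$ spends $O^*(\delta^2)$ on $v$ if $z_v>\zeta+\tau$, and spends $W-O^*(\delta^2)$ on $v$ if $z_v<\zeta-\tau$.

If $z_v>\overline z_v+\tau$, then $p_v>c_v$, while good $v$ receives at most $3K+1<c_v-\varepsilon$. If $z_v<\underline z_v-\tau$, then it receives at least $2W-1>c_v$. Both are impossible. Hence $z_v$ is within $\tau$ of its interval, and $p_v>c_v$.

Write the total spending of the two wall buyers on $v$ as $W+\omega_v$. Then

$$z_v>\underline z_v+\tau\ \Rightarrow\ \omega_v\le O^*(\delta^2),\qquad z_v<\overline z_v-\tau\ \Rightarrow\ \omega_v\ge-O^*(\delta^2).\tag{9}$$

*Side buyers.* Up to $O^*(\delta^2)$, the price of $v'$ equals what the side buyer spends on it. She is indifferent between her two goods when this price is $\lambda_v(1+\delta z_v)$. If it were higher by a factor $1+2\delta^2$, she would spend only $O^*(\delta^2)$ on $v'$. If it were lower by that factor, she would spend nearly $2\lambda_v$ on it. Both contradict the first sentence. So $p_{v'}=\lambda_v(1+\delta z_v)+O^*(\delta^2)$, and her spending on $v$ is

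$$\lambda_v-\delta\lambda_vz_v+O^*(\delta^2).$$

*Buyers with utility $u$.* Buyer $i$ faces the logarithmic prices $(\log\Omega)\mathbf 1+\delta z[i]+O^*(\delta^2)$. By Lemma 2(c) and Taylor's theorem, her spending on her $a$-th good is

$$w_i\big(s_a^0+\delta\,(Hz[i])_a\big)+O^*(\delta^2).$$

The total spending on $v$ is within $\varepsilon$ of $c_v$. Adding up the contributions and comparing with (8) gives

$$\omega_v=\delta\Big(\lambda_vz_v+\ell_v-\sum_{(i,a)}w_i(Hz[i])_a\Big)+O^*(\delta^2)=\delta\,\partial_vg(z)+O^*(\delta^2).$$

Move every coordinate that is within $\tau$ of an endpoint to that endpoint. This changes the gradient by $O^*(\delta)$. By (9), the result is an $O^*(\delta)$-KKT point, and $O^*(\delta)\le\varepsilon_1$ once $c$ is large enough. ∎

*Proof of Theorem 1(b).* All numbers in the market have polynomial bit length. So Lemmas 9 and 10 give CLS-hardness.

For the second claim, apply the last step of Lemma 9 to $f(z)=-z^2/2$ on $[-1,1]$. Choose the tolerance so that equilibria yield $\frac1{10}$-KKT points of $f$. No equilibrium of the resulting market has $z=\frac12$.

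Now raise the lower threshold for $z$ from $-1$ to $\frac12$ and change nothing else. By Lemma 10 the new market has an equilibrium. In it $z$ is close to $1$, because $1$ is the only $\frac1{10}$-KKT point on $[\frac12,1]$. The lower wall buyer buys only the anchor, and this stays optimal when her threshold returns to $-1$. So the original market has an equilibrium with $z$ close to $1$. Lowering the upper threshold to $-\frac12$ gives, in the same way, one with $z$ close to $-1$. The set of equilibrium prices is therefore disconnected. ∎

## 6 Leontief and CES utilities

For these utilities we obtain NP-hardness, with every buyer having the same exponent.

**Theorem 11.** *Fix $\rho\in[-\infty,0)$. It is NP-hard to decide whether a market of type $\mathcal M_1$ with CES utilities of exponent $\rho$ has an equilibrium. This holds even if all coefficients $a_j$ equal $1$, each buyer wants at most four goods, and all numbers are ratios of polynomially bounded integers.*

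*Proof.* By (1), each buyer divides her money in proportion to $p_j^r$, where $0<r\le1$. Take a 3-CNF formula with $N$ clauses, and put $\eta=1/(40N)$.

There is a good for each literal, with limit $2-\frac1{40}$, and a good for each clause, with limit $1+\eta/8$. The buyers are as follows.

- Each good has a buyer with money $1$ who wants only that good. So all equilibrium prices are at least $1$.
- Each variable has a buyer with money $1$ who wants its two literals.
- Each clause has a buyer with money $\eta$ who wants the clause good and the literals of the clause.

Suppose that there is an equilibrium. Call a literal true if its price is at least its limit. Two complementary literals receive at most $3+\frac1{40}$ together, so they are not both true. If a clause has no true literal, then each of its literals has $p^r<2$. Its buyer then spends at least $\eta/7$ on the clause good, and that seller's limit is exceeded. So the formula is satisfiable.

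Conversely, fix a satisfying assignment. Let $t$ assign a number $t_\ell\in[0,\frac1{40}]$ to each literal $\ell$. We think of $t_\ell$ as the total spending of the clause buyers on $\ell$. For each true literal $\ell$, with complement $\bar\ell$, and for each clause $C$, define prices by

$$\theta_\ell=\tfrac1{40}+t_\ell,\qquad p_{\bar\ell}=1+\theta_\ell+t_{\bar\ell},\qquad p_\ell^r=\frac{1-\theta_\ell}{\theta_\ell}\,p_{\bar\ell}^r,\qquad p_C^r=\frac17\sum_{\ell'\in C}p_{\ell'}^r .$$

At these prices, the spending of the clause buyers on each literal is a continuous function of $t$ with values in $[0,\frac1{40}]$. By Brouwer's theorem we can choose $t$ equal to this spending.

The variable buyer spends $1-\theta_\ell$ on $\ell$ and $\theta_\ell$ on $\bar\ell$. A false literal therefore receives exactly its price, which is below its limit. A true literal receives exactly its limit, and $p_\ell\ge p_\ell^r\ge19$. A clause good receives exactly $1+\eta/8$, and $p_C\ge p_C^r\ge19/7$. So every seller earns $\min(p_j,c_j)$, and we have an equilibrium. ∎

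## 7 Market $\mathcal M_{12}$: Both kinds of limits

We first construct a flow network with prescribed marginal costs. We then let one buyer with a utility limit search through them.

In a network with integer capacities, the minimum cost $C(\phi)$ of a flow of value $\phi$ is convex, and it is linear between consecutive integers. We call the numbers $\ell_j=C(j)-C(j-1)$ its *slopes*.

**Lemma 12** (after [20, 9]). *Let $g_0,\dots,g_h>0$ satisfy $g_i\ge g_1+\dots+g_{i-1}$ for $i\ge1$. There is a network with $4h+1$ arcs and maximum flow $2^h$ whose slopes are the numbers $g_0+\sum_{i\in I}g_i$, for $I\subseteq\{1,\dots,h\}$.*

*Proof.* The network $N_0$ is one arc $(s_0,t_0)$ of capacity $1$ and cost $g_0$. To obtain $N_i$, add a new source $s_i$, a new sink $t_i$, and four arcs of capacity $U=2^{i-1}$. The arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ are free. The arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ have cost $w=g_0+\frac12(g_1+\dots+g_i)$.

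Consider a flow of value $\phi$ that sends $\zeta$ through $N_{i-1}$. The two free arcs together carry $\phi+\zeta$, and the other two together carry $\phi-\zeta$. So $\zeta\le\min(\phi,2U-\phi)$, and this value is attained by splitting both totals evenly.

The cost is $C_{i-1}(\zeta)+w(\phi-\zeta)$. By hypothesis, $w$ is at least every slope of $N_{i-1}$, so the largest $\zeta$ is optimal. The slopes of $N_i$ are thus the numbers $\ell$ and $2w-\ell$, where $\ell$ ranges over the slopes of $N_{i-1}$. The map $\ell\mapsto2w-\ell$ replaces $I$ by its complement in $\{1,\dots,i\}$. ∎

**Theorem 13.** *Deciding whether a linear market of type $\mathcal M_{12}$ has an equilibrium is NP-complete. It is NP-hard even if only one buyer has a utility limit.*

*Proof.* **Membership.** Guess the goods of price zero. The buyers who want one of them must reach their limits from these goods alone, which is a linear feasibility problem. In the rest of the market, guess which limits are reached and which goods give each buyer the most utility per unit of money. The equilibrium conditions are then linear in the prices, the numbers $\beta_i$ and the spending, together with $p>0$. They can be checked by linear programming.

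**The network.** We reduce from Subset Sum: given positive integers $a_0,\dots,a_h$, is there a set $I\subseteq\{1,\dots,h\}$ with $\sum_{i\in I}a_i=a_0$? Put $\Lambda=2(a_0+\dots+a_h)+2$. Apply Lemma 12 twice, once for each choice of sign, with

$$g_0=\Lambda\mp a_0,\qquad g_i=\Lambda2^{i-1}\pm a_i .$$

Join the two networks in parallel, with source $s$ and sink $t$. Every node is reachable from $s$. Let $U_e$ and $w_e$ be the capacity and cost of arc $e$.

For each set $I$ put $k=1+\sum_{i\in I}2^{i-1}$ and $\Delta_k=|\sum_{i\in I}a_i-a_0|$. Then $\Delta_k\le\Lambda/2-1$. The slopes of the joined network, in increasing order, are $\ell_{2k-1}=\Lambda k-\Delta_k$ and $\ell_{2k}=\Lambda k+\Delta_k$. Consequently

$$\ell_j=\tfrac12\Lambda j\ \text{ if } j=2k\text{ and }\Delta_k=0,\qquad \ell_j\ge\tfrac12\Lambda j+1\ \text{ otherwise.}\tag{10}$$

Let $K$ be an integer upper bound on the number of nodes, the total capacity, and all costs and slopes. As before, let $\delta=K^{-c}$ for a large constant $c$. The perturbed costs $\tilde w_e=\delta^{-1}\log(1+\delta w_e)$ differ from $w_e$ by $O^*(\delta)$. So their cost function $\tilde C$ has slopes $\tilde\ell_j$ with $|\tilde\ell_j-\ell_j|\le\frac14$.

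**The market.** Put $\Omega=\delta^{-3}$ and $T=2/(\Lambda\delta)$. The goods are the nodes. The limit of a node other than $s$ and $t$ is the total capacity of its outgoing arcs. The limit $c_s$ is the total capacity of the arcs leaving $s$, plus $T+1/\Lambda$. Good $t$ has no limit. The buyers are as follows.

- Each arc $e=(a,b)$ is a buyer with money $U_e$ and utility $(1+\delta w_e)x_a+x_b$.
- One buyer has money $\Omega$ and wants only $t$.
- A *floor buyer* has money $c_s+1$ and utility $(1+\delta)x_s+x_t$.
- Buyer $0$ has money $c_s+1$, utility $x_s$, and utility limit $T/\Omega$.

Every good is wanted by a buyer without a utility limit, so equilibrium prices are positive. Put $z_a=\delta^{-1}\log(p_a/p_t)$. For an arc $e=(a,b)$, let $f_e$ be its spending on $b$, so that it spends $U_e-f_e$ on $a$. The arc buyers act optimally exactly when

$$z_a-z_b<\tilde w_e\ \Rightarrow\ f_e=0,\qquad z_a-z_b>\tilde w_e\ \Rightarrow\ f_e=U_e.\tag{11}$$

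These are the complementary slackness conditions for minimum cost flow. By linear programming duality, a flow of value $\phi$ and potentials satisfying (11), with $z_t=0$ and a given $z_s$, exist if and only if $z_s\in\partial\tilde C(\phi)$.

*Claim.* Suppose that (11) holds, that $p_s,p_t\ge\Omega$, and that no good receives more than its limit. Then all prices are at least $\Omega/2$, and so they exceed all finite limits.

Suppose not. Since $(1+\delta K)^K<2$, there is a nonempty set $J$ of nodes, avoiding $s$ and $t$, such that all prices outside $J$ exceed all prices in $J$ by a factor greater than $1+\delta K$. Every arc with an end in $J$ then spends all its money in $J$. Some arc enters $J$, so $J$ receives more than the sum of its limits. This proves the claim.

**From an equilibrium to a subset.** The floor buyer cannot spend all her money on $s$. Hence $p_s\ge(1+\delta)p_t$, and also $p_t\ge\Omega$. By the claim, every good other than $t$ receives exactly its limit. So $f$ is a flow. Its value $\phi$ is the spending of buyer $0$ and the floor buyer on $s$, minus $T+1/\Lambda$.

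Buyer $0$ cannot spend all her money either. So she reaches her utility limit, and she spends $Tp_s/\Omega\ge Tp_s/p_t$. The ratio $p_s/p_t=e^{\delta z_s}$ is at least $1+\delta$ and at least $1+\delta z_s$. Therefore

$$\phi\ge1/\Lambda>0\qquad\text{and}\qquad\phi\ge(2z_s-1)/\Lambda .$$

Let $j=\lceil\phi\rceil$. Since $z_s\in\partial\tilde C(\phi)$,

$$\ell_j-\tfrac14\le\tilde\ell_j\le z_s\le\tfrac12\Lambda j+\tfrac12 .$$

By (10), the Subset Sum instance has a solution.

**From a subset to an equilibrium.** Suppose $\ell_j=\frac12\Lambda j$. Set

$$p_t=\Omega+c_s+1+j,\qquad p_s=\Omega\big(1+\delta(\ell_j+\tfrac12)\big).$$

Then $z_s=\ell_j+\frac12+O^*(\delta)$. By (10), this lies between $\tilde\ell_j$ and $\tilde\ell_{j+1}$, where the latter is $\infty$ if $j$ is the maximum flow value. So $z_s\in\partial\tilde C(j)$, and there are a flow of value $j$ and potentials that satisfy (11). The potentials define the other prices.

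The floor buyer spends everything on $t$, and buyer $0$ spends $Tp_s/\Omega=T+1/\Lambda+j$ on $s$. So $t$ receives its price, and every other good receives its limit. By the claim, the prices of these other goods exceed their limits. This is an equilibrium. ∎

If the money of buyer $0$ is lowered to $c_s$, a maximum flow shows that the market is money clearing, so it has an equilibrium by [13]. The same proof shows that it is NP-hard to decide whether buyer $0$ reaches her limit in some equilibrium. Thus finding the best equilibrium for a given buyer is NP-hard even when existence is guaranteed.

## 8 The Arrow–Hurwicz theorem under weak gross substitutability

Let $f_q$ be the excess demand at prices $q$. The inequality studied in [8] is

$$f_q\cdot(p-q)>0\quad\text{for every equilibrium }p\text{ and every non-equilibrium }q.\tag{12}$$

In this section prices are positive, and utilities are continuous but need not be homogeneous. Each buyer has a continuous, single-valued demand $x(p,m)$ that spends all her money. As in [14], the demand is *WGS* if $(p',m')\ge(p,m)$ and $p'_j=p_j$ imply $x_j(p',m')\ge x_j(p,m)$.

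### 8.1 Market $\mathcal M_1$

**Proposition 14.** *Inequality (12) fails for a market of type $\mathcal M_1$ with two goods and one WGS buyer.*

*Proof.* Let $u(x)=48\sqrt{x_1}+x_2$. The buyer spends $\min(m,576\,p_2^2/p_1)$ on good 1 and the rest on good 2, so her demand is WGS. Take $m=25$, $c_1=24$ and $c_2=\infty$. Then $p=(24,1)$ is an equilibrium. At $q=(36,\frac54)$ she spends everything on good 1. So $f_q=(\frac1{36},-1)$, and $f_q\cdot(p-q)=-\frac1{12}$. ∎

### 8.2 Market $\mathcal M_2$

**Theorem 15.** *Inequality (12) holds in every market of type $\mathcal M_2$ with WGS demands.*

*Proof.* Let $e(p)$ be the least cost at which a given buyer reaches her limit, or $\infty$ if she cannot reach it. Her demand is $D(p)=x(p,\min(m,e(p)))$. It is continuous and has three properties.

1. If $q\ge p$ and $q_j=p_j$, then $D_j(q)\ge D_j(p)$. This holds because $e$ is nondecreasing.
2. If $t\ge1$, then $D(tp)=x(p,\min(m/t,e(p)))\le D(p)$.
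3. If $q\ge p$, then $q\cdot D(q)\le q\cdot D(p)$. Indeed, $D(p)$ either reaches the limit or costs at least $m$ at prices $q$.

These properties pass to the total demand, which we now denote by $D$. Fix any $p$ and $q$. For $t\ge1$, let $J_t=\{j:q_j>tp_j\}$, and let $\pi^t$ be the coordinatewise maximum of $q$ and $tp$. Then

$$\sum_{j\in J_t}q_jD_j(q)\le\sum_{j\in J_t}q_jD_j(\pi^t)\le\sum_{j\in J_t}q_jD_j(tp)\le\sum_{j\in J_t}q_jD_j(p).\tag{13}$$

The first and last steps hold term by term, by properties 1 and 2. For the middle step, property 3 gives $\pi^t\cdot(D(\pi^t)-D(tp))\le0$, and the terms outside $J_t$ are nonnegative by property 1.

Integrating (13) against $dt/t^2$ over $t\ge1$ gives

$$\sum_{j:\,q_j>p_j}(q_j-p_j)\big(D_j(q)-D_j(p)\big)\le0 .$$

Exchange $p$ and $q$ and add. This yields $(q-p)\cdot(D(q)-D(p))\le0$.

Suppose that equality holds. Then (13) is tight for almost all $t\ge1$. For these $t$,

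$$D_j(q)=D_j(\pi^t)\text{ and }D_j(tp)=D_j(p)\ \text{ for }j\in J_t,\qquad D_j(\pi^t)=D_j(tp)\ \text{ for }j\notin J_t .$$

If $q_j>p_j$, let $t$ tend to $q_j/p_j$ from both sides to get $D_j(q)=D_j(p)$. The case $q_j<p_j$ is symmetric. If $q_j=p_j$, let $t\downarrow1$ to get $D_j(\pi^1)=D_j(p)$, and by symmetry $D_j(\pi^1)=D_j(q)$. So equality forces $D(q)=D(p)$.

At an equilibrium $p$ we have $D(p)=\mathbf 1$, so $f_q=D(q)-D(p)$, and (12) follows. ∎

## 9 Discussion

Theorem 1(b) uses linear buyers to keep prices in a small window. Theorem 11 shows that Leontief and CES markets are hard without this device. Is every inelastic utility function hard on its own? We also do not know whether piecewise smoothness can be dropped.

The hard side of the dichotomy may split further. We have proved CLS-hardness for every inelastic admissible family and NP-hardness for some of them. It remains to determine for which families the problem lies in CLS.

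Finally, the reduction in Theorem 13 uses exponentially large numbers. We leave open whether existence in $\mathcal M_{12}$ remains NP-hard when the input is written in unary.
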